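# A Short Analysis of the DCS One-Stage Greedy Algorithm for Gaussian Signals with Common Sparse Support

Claude

*Autonomous unpublished manuscript*

## Setup

Sarvotham, Wakin, Baron, Duarte and Baraniuk [1] found the exact mean and variance of the statistic used by the one-stage greedy algorithm of distributed compressed sensing (DCS), for Gaussian signals and Gaussian measurements. This note gives a short proof of their theorem.

Fix positive integers $J, M, K, N$ with $K<N$, a number $\sigma>0$, and a set $\Omega\subset\{1,\ldots,N\}$ of size $K$. The signals $x_1,\ldots,x_J\in\mathbb R^N$ vanish outside $\Omega$ and have $\mathcal N(0,\sigma^2)$ entries on $\Omega$. Signal $j$ is observed through $y_j=\Phi_jx_j$, where $\Phi_j$ is an $M\times N$ matrix with $\mathcal N(0,1)$ entries and columns $\phi_{j,1},\ldots,\phi_{j,N}$. All signal and matrix entries are independent.

As in [1], this also covers signals that are sparse in an orthonormal basis $\Psi$, since $\Phi_j\Psi$ has the same distribution as $\Phi_j$.

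## Recovery

The algorithm assigns to index $n$ the score

$$\theta_n=\frac1J\sum_{j=1}^J\langle y_j,\phi_{j,n}\rangle^2$$

and returns the $K$ indices with the highest scores. Let $p_s$ be the probability that it returns $\Omega$. The first statement below is the main theorem of [1].

**Theorem 1** *In the Gaussian model above, $\theta_n$ has mean $m_b$ and variance $\sigma_b^2$ for $n\notin\Omega$, and mean $m_g$ and variance $\sigma_g^2$ for $n\in\Omega$, where*

$$\begin{aligned}
m_b&=MK\sigma^2,\\
m_g&=M(M+K+1)\sigma^2,\\
\sigma_b^2&=\frac{2MK\sigma^4}{J}(MK+3K+3M+6),\\
\sigma_g^2&=\frac{M\sigma^4}{J}(34MK+6K^2+28M^2+92M+48K+90+2M^3+2MK^2+4M^2K).
\end{aligned}$$

The second theorem of [1] approximates $p_s$ by

$$\tilde p_s=\frac{N-K}{2^{N-1}\sigma_b\sqrt{2\pi}}\int_{-\infty}^{\infty}\left[1+\operatorname{erf}\frac{t-m_b}{\sigma_b\sqrt2}\right]^{N-K-1}\left[1-\operatorname{erf}\frac{t-m_g}{\sigma_g\sqrt2}\right]^{K}e^{-(t-m_b)^2/(2\sigma_b^2)}\,dt.$$

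Its derivation treats the scores as independent, which its authors note is not the case, and it gives no error bound. We prove the following precise version.

**Theorem 2** *The number $\tilde p_s$ is the success probability obtained when the scores are replaced by independent Gaussian variables with the means and variances of Theorem 1. Both $p_s$ and $\tilde p_s$ lie in $[1-\varepsilon,1]$, where*

$$\varepsilon=\frac{4\left(K\sigma_g^2+(N-K)\sigma_b^2\right)}{M^2(M+1)^2\sigma^4}.$$

*In particular, $|p_s-\tilde p_s|\le\varepsilon$.*

**Corollary 1** *For fixed $M$, $K$ and $N$, we have $p_s=1-O(1/J)$ as $J\to\infty$.*

**Remark 1** *The proof of Theorem 1 gives every positive integer moment of $\langle y_j,\phi_{j,n}\rangle^2$ in product form, with no extra work. See Equations (3) and (4).*

**Remark 2** *The error bound in Theorem 2 is informative only when $\varepsilon<1$. We make no claim about the accuracy of $\tilde p_s$ for smaller $J$.*

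## Proof of Theorem 1

The plan is as follows. Given $\Phi_j$, the correlation $\langle y_j,\phi_{j,n}\rangle$ is a centered Gaussian variable. Its variance has the form $\sigma^2UV$ off the support and $\sigma^2U(U+V)$ on it, where $U$ and $V$ are independent and chi-squared. In the $p$th moment of $U(U+V)$, we absorb the factor $U^p$ into the density of $U$. This adds $2p$ degrees of freedom and leaves a single chi-squared moment. No power of a random sum has to be expanded, so the five lemmas, the fourth-power expansions and the cumulants of [1] are not needed.

The ingredients are known. Ramesh, Murthy and Tyagi study the same statistic by conditioning on the matrix [2] and on one column [3], obtaining its mean and tail bounds. Mattei [4] writes a Gaussian matrix times a Gaussian vector as a Gaussian scale mixture. Bodnar and coauthors [5, 6] represent a coordinate of a Wishart matrix times a Gaussian vector as a sum of two dependent terms, and Yonenaga [7] derives higher moments of such products from a stochastic representation. Absorbing a factor into a density is called size biasing [8], and Lemma 1 is also a consequence of the classical independence of $U/(U+V)$ and $U+V$. Our contribution is to combine conditioning with size biasing, so that all four formulas of Theorem 1 come from two products. We use no result of these papers in the proof.

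Write $\chi^2_d$ for the law of a sum of $d$ squared independent $\mathcal N(0,1)$ variables, with $\chi^2_0$ the point mass at zero. For an integer $p\ge1$, put

$$[d]_p=d(d+2)\cdots(d+2p-2).$$

**Lemma 1** *If $U\sim\chi^2_d$ and $V\sim\chi^2_k$ are independent, with $d\ge1$ and $k\ge0$, then*

$$EU^p=[d]_p\qquad\text{and}\qquad E\left[U^p(U+V)^p\right]=[d]_p\,[d+k+2p]_p.$$

**Proof of Lemma:** The $\chi^2_d$ density $f_d(t)=t^{d/2-1}e^{-t/2}/(2^{d/2}\Gamma(d/2))$, $t>0$, satisfies $tf_d(t)=d\,f_{d+2}(t)$. Hence $t^pf_d(t)=[d]_p\,f_{d+2p}(t)$, and integrating gives the first formula. The same identity gives

$$E\left[U^p(U+V)^p\right]=[d]_p\,E\left[(U'+V)^p\right],$$

where $U'\sim\chi^2_{d+2p}$ is independent of $V$. Since $U'+V\sim\chi^2_{d+k+2p}$, the second formula follows from the first. $\square$

Now fix $n$, drop the subscript $j$, and let $T=\langle y,\phi_n\rangle^2$. The score $\theta_n$ is an average of $J$ independent copies of $T$, so

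$$E\theta_n=ET,\qquad \operatorname{Var}(\theta_n)=\frac{ET^2-(ET)^2}{J}.\tag{1}$$

The column $\phi_n$ is almost surely nonzero. Set

$$U=\|\phi_n\|^2\sim\chi^2_M,\qquad g_l=\frac{\langle\phi_l,\phi_n\rangle}{\|\phi_n\|},\qquad S=\sum_{l\in\Omega}g_l^2.$$

Then $g_n^2=U$. Given $\phi_n$, the $g_l$ with $l\ne n$ are inner products of independent standard Gaussian vectors with a fixed unit vector, so they are i.i.d. $\mathcal N(0,1)$. This conditional law does not depend on $\phi_n$, so the family $(g_l)_{l\neq n}$ is independent of $U$.

Given $\Phi$, the variable $\langle y,\phi_n\rangle=\sqrt U\sum_{l\in\Omega}g_l\,x(l)$ is $\mathcal N(0,\sigma^2US)$. Its square is therefore $\sigma^2US$ times a $\chi^2_1$ variable independent of $\Phi$, and

$$ET^p=\sigma^{2p}\,[1]_p\,E\left[U^pS^p\right].\tag{2}$$

### Statistics of $\theta_n$ off the support

For $n\notin\Omega$, the sum $S$ is $\chi^2_K$ and independent of $U$. Equation (2) and Lemma 1 give

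$$ET^p=\sigma^{2p}\,[1]_p\,[M]_p\,[K]_p.\tag{3}$$

Inserting the cases $p=1,2$ into (1), we obtain $E\theta_n=MK\sigma^2=m_b$ and

$$\operatorname{Var}(\theta_n)=\frac{MK\sigma^4}{J}\Big(3(M+2)(K+2)-MK\Big)=\sigma_b^2.$$

### Statistics of $\theta_n$ on the support

For $n\in\Omega$, we have $S=U+V$, where $V=\sum_{l\in\Omega\setminus\{n\}}g_l^2$ is $\chi^2_{K-1}$ and independent of $U$. Equation (2) and Lemma 1 give

$$ET^p=\sigma^{2p}\,[1]_p\,[M]_p\,[M+K-1+2p]_p.\tag{4}$$

Inserting the cases $p=1,2$ into (1), we obtain $E\theta_n=M(M+K+1)\sigma^2=m_g$ and

$$\operatorname{Var}(\theta_n)=\frac{M\sigma^4}{J}\Big(3(M+2)(M+K+3)(M+K+5)-M(M+K+1)^2\Big).$$

The expression in large parentheses equals $(2M+6)(M+K)^2+(22M+48)(M+K)+44M+90$, which multiplies out to the polynomial in $\sigma_g^2$. $\square$

## Proof of Theorem 2

Let $F_b$ and $F_g$ be the distribution functions of $\mathcal N(m_b,\sigma_b^2)$ and $\mathcal N(m_g,\sigma_g^2)$. Suppose first that the scores are independent and have these laws. The largest score outside $\Omega$ then has density $(N-K)F_b^{N-K-1}F_b'$. Independently, all scores in $\Omega$ exceed $t$ with probability $(1-F_g(t))^K$. Ties have probability zero, so the success probability is

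$$(N-K)\int_{-\infty}^\infty F_b(t)^{N-K-1}\,(1-F_g(t))^K\,F_b'(t)\,dt.$$

Writing $F_b$ and $F_g$ in terms of $\operatorname{erf}$ turns this into $\tilde p_s$.

For the error bound, put $\delta=(m_g-m_b)/2=M(M+1)\sigma^2/2$. If every score differs from its mean by less than $\delta$, then each score in $\Omega$ exceeds each score outside $\Omega$, and the algorithm succeeds. By Chebyshev's inequality and a union bound, it fails with probability at most

$$\frac{K\sigma_g^2+(N-K)\sigma_b^2}{\delta^2}=\varepsilon.$$

This argument uses only the mean and variance of each score. It therefore applies both to the true scores and to their independent Gaussian replacements, which gives $p_s,\tilde p_s\in[1-\varepsilon,1]$. $\square$

Corollary 1 follows because, by Theorem 1, $J\varepsilon$ depends only on $M$, $K$ and $N$.

In general $p_s\ne\tilde p_s$. For $J=M=K=1$ and $N=2$, the scores on and off the support are $x^2a^4$ and $x^2a^2b^2$, where $x$ is the nonzero signal entry and $a,b$ are independent $\mathcal N(0,1)$ variables. Thus $p_s=1/2$, whereas $\tilde p_s>1/2$ because $m_g>m_b$.
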